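# CRITICAL MEMORY FOR INTERACTION ESTIMATION IN MIXING MULTIVARIATE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a stationary Markov chain of order $M$ on a fixed finite alphabet $A=B^k$. Each past string splits the $k$ coordinates of the next symbol into independent groups. We determine how long the memory can be if these groups are to be detected from $n$ observations, assuming that the mixing time is at most $\sqrt n/\log_2 n$ and that the interactions have strength and frequency bounded below. To decide whether $r\ge2$ given coordinates lie in one group after some string, $O(|A|^{M(4r-2)/(4r-1)})$ observations suffice. The exponent cannot be lowered, even for a fixed small bound on strength and frequency and for partition Markov models with boundedly many parts. Hence, when $M\sim c\log_{|A|}n$, the critical value of $c$ is $7/6$ for the finest splitting valid after every string, and $(4k-1)/(4k-2)$ for the list of coarsest splittings that occur. For the frequencies of the splittings the critical value is $1$, if consistency is required at every fixed level of separation.

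*2020 Mathematics Subject Classification.* 62M05; 62M02; 62C20.

*Key words and phrases.* Multivariate Markov chains; Structure of interaction; Partition Markov models; Minimax testing.

## 1. Introduction

When several sources are recorded together, the groups that act jointly may change with the recent past. Fernández, García, González-López and Lanfredi Viola [6] describe this by the *structure of interaction* of a multivariate Markov chain. It assigns to each past string the finest partition of the coordinates into conditionally independent groups. Working with partition Markov models [8], they show that the Bayesian Information Criterion eventually recovers the structure of a fixed chain, including dependence that no pair of coordinates reveals.

In their data analysis, however, the memory is chosen from the sample size, as $M=\lfloor\log_{|A|}n\rfloor$. A theorem for a fixed chain does not cover this choice. With a substantially longer memory, most of the $N=|A|^M$ strings are never observed. This raises the question of which part of the structure can still be learned, and up to what memory.

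We answer it for a fixed alphabet, for chains with mixing time at most $\sqrt n/\log_2n$, and for interactions whose strength and frequency are at least a small constant. The sample size needed to detect an interaction pattern involving $r$ coordinates is

$$N^{\gamma_r+o(1)},\qquad \gamma_r=\frac{4r-2}{4r-1}.$$

Every such pattern can therefore be detected with far fewer observations than there are strings, and each additional coordinate strictly raises the exponent.

The closest earlier result is due to Canonne, Diakonikolas, Kane and Stewart [3]. For independent observations of two binary variables and a stratum with $N$ values, they show that testing conditional independence at a fixed separation takes $\Theta(N^{6/7})$ observations. Seyfried, Sen and Tomamichel [13] treat separation in conditional mutual information. We take three ideas from [3]: summing unbiased estimates of a nonnegative polynomial over strata, matching moments by finite differences, and hiding rare strata among frequent ones.

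Three further difficulties arise here. First, the independent groups may change from string to string, so the null hypothesis is not a conditional independence statement. Second, the symbol seen after a string affects whether that string is seen again, which biases estimates based on repeated visits. Third, the strings overlap and their frequencies are determined by the transition laws, so the strata of a lower bound cannot be designed independently.

Our polynomial is built from joint cumulants, following Streitberg [15]. His interaction measure vanishes on laws that factorize, but not only on them; see [12] and [10]. Tests from one Markov trajectory against a given reference chain are studied in [4] and [16]. Gagie [7] proves a lower bound of order $N^{1/2}$ for distinguishing deterministic sources of order $M$ from uniform noise. Recent work gives central limit theorems for chains of growing order [11], and conditional independence tests for time series based on estimated nuisance functions [14]. These works do not determine the sample size for the present problem.

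Section 2 gives the definitions. Section 3 constructs the test and proves that its exponent is optimal. Section 4 applies these results to the choice of the memory, and Section 5 discusses their scope. Two auxiliary propositions are proved in the Appendix.

## 2. Preliminaries

Fix $k\ge2$ and a finite set $B$ with $|B|\ge2$. Put $A=B^k$, $\mathcal S=A^M$ and $N=|\mathcal S|$. A chain of order $M$ is given by laws $P_s$ on $A$, $s\in\mathcal S$. Given the past, $X_j$ has law $P_{S_j}$, where $S_j=X_{j-M}^{j-1}$ is the state. All distances between laws are in total variation.

The mixing time $\tau$ is the least number of steps after which, from every initial state, the law of the state is within $1/4$ of the stationary law $\pi$. After $j$ steps this distance is at most $2^{-\lfloor j/\tau\rfloor}$ [9, Section 4.5]. We observe $X_{1-M}^n$ from the stationary chain, and $M$ is known. We denote by $\mathcal C(M,n)$ the class of chains of order $M$ with $\tau\le\sqrt n/\log_2n$.

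For partitions of $\{1,\dots,k\}$, write $\sigma\preceq\rho$ if every block of $\sigma$ lies in a block of $\rho$. The partition into singletons is called *trivial*. Let $r(\sigma)$ be the number of coordinates that are not singletons of $\sigma$.

**Definition 2.1** (see [6]). For a law $P$ on $A$, let $\mathcal D(P)$ be the finest partition such that $P$ is the product of its marginals on the blocks. The family $\{\mathcal D(P_s):\pi(s)>0\}$ is the *structure of interaction* of the chain.

We call $P$ a *product law* if $\mathcal D(P)$ is trivial. In [6] the family is indexed by the *parts* of the model, which are the classes of states with equal transition laws.

**Definition 2.2.** Let $V_\sigma=\{P:\sigma\not\preceq\mathcal D(P)\}$, with the convention $\operatorname{dist}(P,\emptyset)=\infty$.

i. The partition $\sigma$ is *present* if $\sigma\preceq\mathcal D(P_s)$ for some $s$ with $\pi(s)>0$. Otherwise it is *absent*.

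ii. It is *$\varepsilon$-present* if $\pi\{s:\operatorname{dist}(P_s,V_\sigma)\ge\varepsilon\}\ge\varepsilon$.

iii. The chain is *$\varepsilon$-regular* if every present partition is $\varepsilon$-present.

iv. The chain is *$\varepsilon$-separated* if $\operatorname{dist}(P_s,V_{\mathcal D(P_s)})\ge\varepsilon$ whenever $\pi(s)>0$.

The sets $V_\sigma$ are closed by Proposition 6.1. Thus each individual chain is $\varepsilon$-regular and $\varepsilon$-separated for some $\varepsilon>0$.

**Definition 2.3.** The *common partition* $\mathcal D^\vee$ is the finest partition over which every $P_s$ with $\pi(s)>0$ factorizes. The *maximal structure* $\mathcal D^{\max}$ is the set of maximal elements, for $\preceq$, of the structure of interaction. The *weights* are $\omega_\sigma=\pi\{s:\mathcal D(P_s)=\sigma\}$.

**Example 2.4.** Let $k=3$. Suppose some states have the partition $\{1,2\}\{3\}$ and all the others have $\{1\}\{2,3\}$. These two partitions form $\mathcal D^{\max}$. The common partition is $\{1,2,3\}$, yet $\{1,2,3\}$ is absent, because the three sources never interact after the same string.

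## 3. Estimation

Fix a nontrivial partition $\sigma$ and put $r=r(\sigma)$. We first construct a test for the presence of $\sigma$, and then show that no test has a better exponent.

### 3.1. Strategy

Let $t=2r$. By Proposition 6.1 there is a nonnegative homogeneous polynomial $\Phi$ of degree $t$ whose zeros among the laws on $A$ are exactly $V_\sigma$. After rescaling,

$$\Phi(P)=\sum_{y\in A^t}h(y)P(y_1)\cdots P(y_t),\qquad |h|\le1 .$$

Given $\varepsilon,\alpha\in(0,1)$, put $\alpha'=\alpha/4$ and $\eta_J=2^{|A|}\exp(-J\varepsilon^2/2)$. Choose an integer $J\ge1$ with $8J\eta_J/\varepsilon\le\alpha'$. The procedure is as follows.

(1) Let $b=\lfloor\sqrt n\rfloor$, $q=\lfloor n/(2tb)\rfloor$ and $w=qb$. Cut the sequence of pairs $(S_j,X_j)$ into segments of length $b$ and keep every second segment. Form $t$ subsamples, each consisting of $q$ of the kept segments. For large $n$ we have $n/(4t)\le w\le n$.

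(2) Let $W_j$ be the set of states appearing in subsample $j$. Let $Y_{s,j}$ be the symbol following the first appearance of $s$ there. With $W=\bigcap_jW_j$, compute

$$T=\sum_{s\in W}h(Y_{s,1},\dots,Y_{s,t}).$$

(3) In subsample 1, split the symbols following the successive appearances of each state into batches of size $J$. The last batch of a state may be incomplete. Let $Z$ count the complete batches whose empirical law is at distance at least $\varepsilon/2$ from $V_\sigma$.

(4) Declare $\sigma$ present if $T>t\sqrt{w/\alpha'}$ or $Z\ge\varepsilon w/(8J)$.

The statistic $T$ detects interactions spread over many rarely seen states. The statistic $Z$ covers the case where the visits concentrate on few states.

### 3.2. Detection of an Interaction

**Theorem 3.1.** *For all $\varepsilon,\alpha\in(0,1)$ there is $C=C(k,|B|,\varepsilon,\alpha)$ such that the following holds whenever $n\ge CN^{\gamma_r}$. For every chain in $\mathcal C(M,n)$, the procedure declares $\sigma$ present with probability at most $\alpha$ if $\sigma$ is absent, and with probability at least $1-\alpha$ if $\sigma$ is $\varepsilon$-present.*

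*Proof.* By increasing $C$ we may assume that $n$ is large. Given the earlier kept segments, the first state of the next one has a law within $2^{-\lfloor b/\tau\rfloor}\le4/n$ of $\pi$. The joint law of the kept segments is therefore within $2/b\le\alpha'$ of that of independent stationary segments. We work with independent segments and show that each error probability is at most $3\alpha'$.

*Fluctuations of $T$.* Let $h_{s,j}(y_1,\dots,y_j)$ be the mean of $h$ when its last $t-j$ arguments are independent with law $P_s$. Then $T-\sum_{s\in W}\Phi(P_s)=\sum_{j=1}^tT_j$, where

$$T_j=\sum_{s\in W}\big[h_{s,j}(Y_{s,1},\dots,Y_{s,j})-h_{s,j-1}(Y_{s,1},\dots,Y_{s,j-1})\big].$$

Condition on all subsamples except the $j$th, and read that one in order. A term enters $T_j$ when a state common to the other subsamples appears for the first time. This is decided before the next symbol is drawn, so the term has conditional mean zero and conditional variance at most $1$. Thus $T_j$ is a sum of $w$ martingale differences and $ET_j^2\le w$. By the Minkowski and Chebyshev inequalities, with probability at least $1-\alpha'$,

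$$\Big|T-\sum_{s\in W}\Phi(P_s)\Big|\le t\sqrt{w/\alpha'}.\tag{3.1}$$

*Batches.* Call a complete batch of $s$ *misleading* if its empirical law is at distance at least $\varepsilon/2$ from $P_s$. As in [1], draw in advance an independent sequence with law $P_s$ for each $s$, and use its entries at the successive visits to $s$. The event that a given batch is started is independent of its $J$ entries, and at most $w$ batches are started. Hoeffding's inequality, applied to each subset of $A$, gives

$$E[\text{number of misleading batches}]\le\eta_Jw.\tag{3.2}$$

So, with probability at least $1-\alpha'$, fewer than $\varepsilon w/(8J)$ batches are misleading.

If $\sigma$ is absent, then $\Phi(P_s)=0$ at every observed state, and every batch counted by $Z$ is misleading. The first assertion follows.

Now let $\sigma$ be $\varepsilon$-present. Put

$$G=\{s:\operatorname{dist}(P_s,V_\sigma)\ge\varepsilon\},\qquad p_s=\operatorname{Prob}(s\in W_1),\qquad \beta=\frac{\alpha'\varepsilon}{4J}.$$

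*Case 1: $\sum_{s\in G}p_s\le\beta w$.* By Markov's inequality, $|G\cap W_1|\le\varepsilon w/(4J)$ except with probability $\alpha'$. The number of visits to $G$ in subsample 1 has mean at least $\varepsilon w$ and variance at most $bw$. It is therefore at least $\varepsilon w/2$, except with probability $4b/(\varepsilon^2w)\le\alpha'$.

On these events, at most $\varepsilon w/4$ of the visits belong to incomplete batches. Hence the states of $G$ have at least $\varepsilon w/(4J)$ complete batches. Each of them is misleading or is counted by $Z$. Thus $Z\ge\varepsilon w/(8J)$ with probability at least $1-3\alpha'$.

*Case 2: $\sum_{s\in G}p_s>\beta w$.* Let $\lambda=\beta w/(2N)$, which is less than $1/2$, and let $G_0=\{s\in G:p_s\ge\lambda\}$. Then $\sum_{s\in G_0}p_s\ge\lambda N$. Define $G_j=G_{j-1}\cap W_j$.

Given the earlier subsamples, $|G_j|$ has mean $m_j=\sum_{s\in G_{j-1}}p_s$. We have $m_1\ge\lambda N$ and $m_j\ge\lambda|G_{j-1}|$. Deleting one segment of subsample $j$ lowers $|G_j|$ by at most $b$, and these decrements sum to at most $|G_j|$. The Efron–Stein inequality [2, Theorem 3.1] bounds the variance by the expected sum of the squared decrements, hence by $bm_j$. So $|G_j|\ge m_j/2$ except with conditional probability $4b/m_j$.

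Put $H=N(\lambda/2)^t$. By induction on $j$, we get $|G_t|\ge H$ except with probability $4tb/H$. Since $\gamma_r=(t-1)/(t-\frac12)$,

$$H\ge\Big(\frac{\beta}{16t}\Big)^t\frac{n^t}{N^{t-1}}\ge\Big(\frac{\beta}{16t}\Big)^tC^{\,t-1/2}\sqrt n .$$

By compactness, $\Phi\ge\varphi>0$ on the laws at distance at least $\varepsilon$ from $V_\sigma$, with $\varphi$ independent of the chain. Choose $C$ so large that $4tb/H\le\alpha'$ and $\varphi H>2t\sqrt{w/\alpha'}$. As $\Phi\ge0$ and $G_t\subseteq W$, inequality (3.1) gives $T>t\sqrt{w/\alpha'}$ with probability at least $1-2\alpha'$. □

### 3.3. Indistinguishable Chains

The lower bound rests on a general construction. In this subsection $t\ge2$ is any integer and $\theta=(2t-2)/(2t-1)$.

**Theorem 3.2.** *Let $\mu_0,\mu_1$ be finitely supported probability measures on the laws on $A$ such that*

*(a) every $P$ in their supports satisfies $P(a)\ge|A|^{-2}$ for all $a\in A$;*

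*(b) the mean of each is the uniform law;*

*(c) they give the same integral to every polynomial of degree at most $t-1$.*

*Then for all large $M$ and each $e\in\{0,1\}$ there is a randomly chosen chain of order $M$ with the following properties, the limits being taken as $M\to\infty$.*

*i. Its mixing time is at most $C_0M$, with $C_0$ absolute. Each transition law is in the support of $\mu_e$ or is one of $|A|+2$ product laws.*

*ii. For each non-product $P$ in the support of $\mu_e$, $\pi\{s:P_s=P\}-\kappa_M\mu_e(P)\to0$ in probability, where $\kappa_M\ge1/7$ does not depend on $e$ or $P$.*

*iii. If $0<\gamma<\theta$ is fixed and $n\le N^\gamma$, the distance between the two laws of the sample, each averaged over the choice of the chain, tends to zero.*

By (c), only states seen at least $t$ times can distinguish $\mu_0$ from $\mu_1$. The construction supplies a much more likely explanation for each such repetition, which is the same under both hypotheses.

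**Construction.** Put

$$d=\lfloor\sqrt M\rfloor-2,\qquad \ell=\lfloor\theta d\rfloor,\qquad Q=|A|^d.$$

A *row* is a sequence $x=(x_1,\dots,x_{2d})$ of *pieces* $x_i\in A^d$. For $\ell<i\le2d$, its *node* at $i$ is $v_i=(i,x_{i-\ell}^{i-1})$. For $d<i\le2d$, its *window* at $i$ is $(i,x_{i-d}^{i-1})$. This window determines the nodes $v_{i-d+\ell},\dots,v_i$.

The *environment* consists of the following independent choices.

- Each possible node is *locked* with probability $1/(2d)$ and is *free* otherwise. It also receives a uniform *value* in $A^d$.
- For each possible window $z$ and each string $u$ over $A$ of length less than $d$, a law $P_{z,u}$ is drawn from $\mu_e$. We regard these laws as attached to the last node of $z$.

Define a law on pieces by $R_z(y)=\prod_{j=1}^dP_{z,y_1^{j-1}}(y_j)$. A window is *active* if all its nodes are free.

Given the environment, a row is generated from left to right. If $i>\ell$ and $v_i$ is locked, $x_i$ is the value of $v_i$. If $i>d$ and the window $z$ at $i$ is active, $x_i$ has law $R_z$. In all other cases $x_i$ is uniform. Successive rows are independent given the environment. Proposition 6.2 writes them, with separators, as a chain of order $M$.

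Conditions (a) and (b) give

$$Q^{-2}\le R_z(y)\le1,\qquad E\,R_z(y)=Q^{-1}.\tag{3.3}$$

By (c) and independence, $E[R_z(y^1)\cdots R_z(y^g)]$ does not depend on $e$ when $g\le t-1$.

Let $F_e(x^1,\dots,x^j)$ be the probability, averaged over the environment, that the first $j$ rows are $x^1,\dots,x^j$. The main estimate holds for every small family of rows, however they overlap.

**Lemma 3.3.** *For every family of $j\le K$ rows, $F_0$ and $F_1$ are positive and*

$$\Big|\ln\frac{F_1(x^1,\dots,x^j)}{F_0(x^1,\dots,x^j)}\Big|\le\delta:=(2d)^{2dK}\,Q^{\,2K^3-(t-1)(d-\ell)}.$$

*Proof.* Let $\mathcal N$ be the set of nodes of these rows, and put $F_*=Q^{-\ell j-|\mathcal N|}$. A *visit* is a row index together with a position $i>\ell$. A node is *branching* if the rows through it do not all continue with the same piece.

Condition on the set $\Lambda\subseteq\mathcal N$ of locked nodes. This determines which windows of the given rows are active. The conditional probability $F_e^\Lambda$ of the family is the product of the following factors:

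- $Q^{-\ell j}$, for the first $\ell$ pieces of the rows;
- for each locked node, $0$ if it is branching and $Q^{-1}$ otherwise;
- $Q^{-1}$ for each visit to a free node that has no active window;
- $E\prod R_z(x_i^a)$ for each active window $z$, where $i$ is its position and the product runs over the rows $x^a$ having that window.

*Lower bound.* Suppose two rows share a node at $i$ and have different pieces at $i$. Then their nodes at $i+1,\dots,i+\ell$ differ. Since $\theta\ge2/3$, we have $3(\ell+1)>2d$, so this happens at most twice for each pair of rows. There are thus at most $K^2$ branching nodes, and at most $K^3$ visits to them.

Take for $\Lambda$ the set of non-branching nodes. This choice has probability at least $(2d)^{-2dK}$. By (3.3), each visit to a branching node contributes at least $Q^{-2}$. Hence

$$F_e\ge(2d)^{-2dK}Q^{-2K^3}F_*,\qquad e=0,1.\tag{3.4}$$

*Upper bound for the difference.* If no active window is shared by $t$ or more rows, then $F_0^\Lambda=F_1^\Lambda$. Consider any other $\Lambda$.

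Call a visit *leading* if no row of smaller index passes through its node. Call it a *repeat* if it has an active window that is shared with a row of smaller index. In the factor of an active window, bound every term except the first by $1$. By (3.3) that factor is then at most $Q^{-1}$. So we obtain a factor $Q^{-1}$ from each locked node, and from each visit to a free node that is not a repeat. Each free node has exactly one leading visit, and that visit is not a repeat. Therefore

$$F_e^\Lambda\le F_*Q^{-g},$$

where $g$ counts the visits to free nodes that are neither leading nor repeats.

At least $t-1$ rows contain a repeat. Take such a row and let $i$ be the position of its *first* repeat. Its nodes at the $d-\ell$ positions $i-d+\ell,\dots,i-1$ are free, because the window at $i$ is active. They also belong to the earlier row sharing that window, so these visits are not leading. They are not repeats, by the choice of $i$. Hence $g\ge(t-1)(d-\ell)$.

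Averaging over $\Lambda$ gives $|F_1-F_0|\le F_*Q^{-(t-1)(d-\ell)}$. The lemma follows from (3.4) and the inequality $|\ln(F_1/F_0)|\le|F_1-F_0|/\min(F_0,F_1)$. □

*Proof of Theorem 3.2.* Assertion i is contained in Proposition 6.2.

Say that two rows *meet* if they share a node. Condition on $j$ rows and on all variables attached to their nodes. A row consults only its own nodes, so the variables at the other nodes keep their original law. Until it reaches a node of those $j$ rows, the next row therefore evolves as it would in a new, independent environment. In a new environment its pieces are independent and uniform, by (3.3). Consequently

$$\operatorname{Prob}(\text{the next row meets one of the }j\text{ rows}\mid\text{these data})\le2dj\,Q^{-\ell}.\tag{3.5}$$

*Assertion ii.* Let $\xi\in[0,d^2]$ count the symbols of a row that are drawn from the non-product law $P$. The $d-\ell+1$ nodes of a window are distinct, so

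$$E\xi=d^2\Big(1-\frac1{2d}\Big)^{d-\ell+1}\mu_e(P).$$

The variance of $E[\xi\mid\text{environment}]$ equals the covariance of the counts of two rows. By the coupling that led to (3.5), this covariance is at most $d^4\cdot2dQ^{-\ell}$, which tends to zero.

By Proposition 6.2, each row is written in a renewal cycle whose mean length is $(3+o(1))M$, regardless of the environment. By the renewal-reward theorem, $\pi\{s:P_s=P\}$ is $E[\xi\mid\text{environment}]$ divided by this mean length. Since $(1-\frac1{2d})^{d}\ge\frac12$, assertion ii holds with $\kappa_M\ge\frac16-o(1)$.

*Assertion iii.* Let $m=n+M^2$, and fix $K$ with $\gamma(K+1)<\theta K$. Since $(t-1)(1-\theta)=\theta/2$,

$$m\le N^{\gamma+o(1)},\qquad Q^\ell=N^{\theta+o(1)},\qquad\delta=N^{-\theta/2+o(1)}.\tag{3.6}$$

A *cluster* of a family of rows is a connected component for the relation of meeting. The family is *good* if each cluster has at most $K$ rows. If the first $m$ rows are not good, some $K+1$ of them can be ordered so that each after the first meets an earlier one. The rows are exchangeable, so (3.5) and (3.6) give

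$$\operatorname{Prob}(\text{not good})\le m^{K+1}(2dKQ^{-\ell})^K\to0 .$$

Different clusters consult independent variables, so $F_e$ factorizes over clusters. Let $x^1,\dots,x^j$ be good, and let $\Gamma$ be the cluster of $x^j$. The conditional probability of $x^j$ given the earlier rows is $F_e(\Gamma)/F_e(\Gamma\setminus\{x^j\})$. By Lemma 3.3, its values for $e=0$ and $e=1$ differ by a factor of at most $\exp(2\delta)$.

Define $\widetilde F_e$ by drawing $m$ rows successively from these conditional laws, each restricted to the rows that keep the family good and then normalized. Such rows exist by (3.5), since $2dmQ^{-\ell}<1$ for large $M$. The laws $F_e$ and $\widetilde F_e$ can be coupled to agree unless the family drawn from $F_e$ is not good. Their distance therefore tends to zero.

The conditional probabilities under $\widetilde F_0$ and $\widetilde F_1$ differ by a factor of at most $\exp(4\delta)$. As in the composition argument of [5], we apply the chain rule for the Kullback–Leibler divergence. Bounding each term by the $\chi^2$ divergence and using (3.6),

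$$\mathrm{KL}(\widetilde F_1\,\|\,\widetilde F_0)\le m\,(\exp(4\delta)-1)^2\to0 .$$

By Pinsker's inequality, the distance between the two laws of the first $m$ rows tends to zero.

Finally, start the chain of Proposition 6.2 at $\mathbf 0^M$. Its first $n+M^2$ symbols are a function of the first $m$ rows and of independent waiting times whose law does not depend on $e$. After $M^2$ steps, the law of its state is within $2^{-\lfloor M/C_0\rfloor}$ of $\pi$ in every environment. That state and the next $n$ symbols thus form a stationary sample up to a vanishing error. This proves iii. □

### 3.4. Optimality of the Exponent

**Theorem 3.4.** *There is $\varepsilon_0=\varepsilon_0(k,|B|)>0$ with the following property. Let $\sigma$ be nontrivial, let $r=r(\sigma)$, and fix $0<\gamma<\gamma_r$. Let $M\to\infty$ with $n\le N^\gamma$. Consider the $\varepsilon_0$-regular chains of order $M$ with $\tau\le C_0M$ and at most $|A|+2+3^r$ parts. For any test, the largest error probability over such chains with $\sigma$ absent, plus the largest error probability over those with $\sigma$ present, is at least $1-o(1)$.*

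*Proof.* Let $\chi:B\to\{-1,0,1\}$ take each of the values $1$ and $-1$ exactly once. Let $I$ be the set of the $r$ coordinates that are not singletons of $\sigma$. For $u\in\{-1,0,1\}^I$ define

$$P^u(a)=\frac1{|A|}\Big(1+\frac1{2r}\sum_{i\in I}u_i\chi(a_i)\Big).$$

If some $u_i=0$, coordinate $i$ is independent of the others, so $P^u\in V_\sigma$. If no $u_i$ vanishes, each $\chi(a_i)$, $i\in I$, has nonzero mean, while $\chi(a_i)\chi(a_j)$ has mean zero for $i\ne j$. All pairs in $I$ are then dependent, so $\sigma\preceq\mathcal D(P^u)$.

Let the $u_i$ be independent, equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The number of zeros is even with probability $\frac12$. Let $\mu_1$ be the law of $P^u$ given that this number is even, and $\mu_0$ its law given that it is odd.

Condition (a) of Theorem 3.2 holds because $P^u\ge1/(2|A|)$. Condition (b) follows from the symmetry $u\mapsto-u$. In the variable $u$,

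$$\mu_1-\mu_0=2\bigotimes_{i\in I}\Big(\tfrac14\delta_{-1}-\tfrac12\delta_0+\tfrac14\delta_1\Big).$$

Each factor annihilates affine functions. Every monomial of degree at most $2r-1$ has degree at most one in some $u_i$. Hence (c) holds with $t=2r$, for which $\theta=\gamma_r$.

Take the chains of Theorem 3.2. With probability tending to one, each non-product $P$ in the support of $\mu_e$ has stationary frequency at least $\mu_e(P)/8$. Any nontrivial present partition $\rho$ satisfies $\rho\preceq\mathcal D(P)$ for one of these finitely many laws, and then $\operatorname{dist}(P,V_\rho)>0$. On this event the chain is therefore $\varepsilon_0$-regular, with $\varepsilon_0$ depending only on $k$ and $|B|$. Moreover $\sigma$ is absent for $e=0$ and present for $e=1$. Assertion iii of Theorem 3.2 completes the proof. □

## 4. Application to the Choice of the Memory

Let $M=M_n$ satisfy $M_n/\log_{|A|}n\to c\in(0,\infty)$. Call a feature of the chain *recoverable* if there is one sequence of estimators whose error probability tends to zero, uniformly over the $\varepsilon$-regular chains in $\mathcal C(M_n,n)$, for every fixed $\varepsilon>0$.

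**Theorem 4.1.** *Each feature in Table 1 is recoverable if $c<c_*$ and is not recoverable if $c>c_*$. In the second case uniform consistency already fails for $\varepsilon=\varepsilon_0$.*

**Table 1.** Critical memory, in units of $\log_{|A|}n$.

| Feature | $c_*$ |
|---|---|
| Presence of a partition $\sigma$ with $r(\sigma)=r\ge2$ | $(4r-1)/(4r-2)$ |
| Common partition $\mathcal D^\vee$ | $7/6$ |
| Maximal structure $\mathcal D^{\max}$ | $(4k-1)/(4k-2)$ |

*Proof.* If $c<1/\gamma_r$, then $n/N^{\gamma_r}\to\infty$. Apply Theorem 3.1 with $\varepsilon_n=\alpha_n$ tending to zero so slowly that its condition on $n$ holds. An $\varepsilon$-present partition is $\varepsilon_n$-present for large $n$, so the presence of $\sigma$ is recoverable.

If $c>1/\gamma_r$, then $n\le N^\gamma$ eventually, for some $\gamma<\gamma_r$. The chains of Theorem 3.4 have $\tau=O(\log n)$, so they lie in $\mathcal C(M_n,n)$. This proves the first line.

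The blocks of $\mathcal D^\vee$ are the components of the graph whose edges are the present pairs. So $\mathcal D^\vee$ is recoverable for $c<7/6$. For the converse, use the chains in the proof of Theorem 3.4 with $r=2$. All their transition laws are product laws when $e=0$, whereas a pair is present with probability tending to one when $e=1$.

Finally, $\mathcal D^{\max}$ is the set of maximal present partitions, and $r(\sigma)\le k$ for every $\sigma$. So it is recoverable for $c<1/\gamma_k$. Conversely, it determines whether the partition with one block is present, and that partition has $r=k$. □

For four sources, as in the financial example of [6], the critical values for a pair, a triple and all four sources are $7/6$, $11/10$ and $15/14$. The rule $M=\lfloor\log_{|A|}n\rfloor$ lies strictly below all three. It lies exactly at the critical value for the weights.

**Theorem 4.2.** *i. If $c<1$, then for every $\varepsilon>0$ there are estimators with $E|\hat\omega_\sigma-\omega_\sigma|\to0$ for all $\sigma$, uniformly over the $\varepsilon$-separated chains in $\mathcal C(M_n,n)$.*

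*ii. If $c>1$, there is $\varepsilon=\varepsilon(c,k,|B|)>0$ for which no such estimators exist.*

*Proof.* i. Form the batches of Section 3.1, with $t=1$ and $J=\lceil\sqrt{w/N}\,\rceil$. Label a complete batch by the greatest $\sigma$ for which its empirical law is at distance at least $\varepsilon/2$ from $V_\sigma$. If there is no greatest one, label it arbitrarily.

If $\sigma\preceq\mathcal D(P_s)$, then $V_\sigma\subseteq V_{\mathcal D(P_s)}$. Otherwise $P_s\in V_\sigma$. Hence a batch of $s$ that is not misleading receives the label $\mathcal D(P_s)$.

Let $\hat\omega_\sigma$ be $J/w$ times the number of batches labelled $\sigma$. Using (3.2),

$$E|\hat\omega_\sigma-\omega_\sigma|\le J\eta_J+\frac{JN}{w}+\sqrt{\frac bw}+\frac2b .$$

The four terms account for misleading batches, incomplete batches, the fluctuation of the empirical frequency, and the dependence between segments. All tend to zero, since $w/N\to\infty$.

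ii. Choose an even $t$ with $(2t-2)/(2t-1)>1/c$. Let $L$ be binomial with parameters $t$ and $\frac12$. Put $y=2L/t-1$ and

$$P(a)=\frac1{|A|}\Big(1+\frac y2\,\chi(a_1)\chi(a_2)\Big).$$

Let $\mu_e$ be the law of $P$ given $L-t/2\equiv e\pmod 2$. Condition (a) of Theorem 3.2 is clear, and (b) follows by symmetry. Condition (c) holds because $\mu_0-\mu_1$ is a multiple of a finite difference of order $t$.

Only finitely many non-product laws occur, so the resulting chains are $\varepsilon$-separated for a fixed $\varepsilon>0$. The law $P$ is a product law exactly when $y=0$, which has positive probability under $\mu_0$ and none under $\mu_1$. By Theorem 3.2-ii, the weight of the trivial partition concentrates at two values at least $\mu_0(y=0)/7$ apart. A uniformly consistent estimator would distinguish $e=0$ from $e=1$, contradicting Theorem 3.2-iii. □

## 5. Conclusion

For a fixed alphabet, and under the mixing and regularity conditions of Section 2, detecting an interaction pattern on $r$ coordinates has sample size exponent exactly $(4r-2)/(4r-1)$. The maximal structure of interaction can thus be recovered with a memory strictly longer than $\log_{|A|}n$. The lower bound holds for partition Markov models with boundedly many parts, so a small number of distinct transition laws does not improve the exponent.

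The bounds agree in the exponent only, and we have not settled the critical values $c=c_*$ themselves. The constant in Theorem 3.1 is not optimized, so the results do not validate an analysis at a particular moderate sample size. The chains in the lower bound have some zero transition probabilities. Whether the same thresholds hold under a fixed positive lower bound on all transition probabilities is not decided here.

## 6. Appendix

**Proposition 6.1.** *For each nontrivial partition $\sigma$ there is a nonnegative homogeneous polynomial $\Phi$ of degree $2r(\sigma)$ in the entries of $P$ such that a law $P$ satisfies $\Phi(P)=0$ if and only if $P\in V_\sigma$.*

*Proof.* Consider the generating polynomial

$$f(z)=\sum_{a\in A}P(a)\prod_{i=1}^kz_{i,a_i}.$$

It is homogeneous of degree one in each vector $z_i=(z_{i,y})_{y\in B}$. Any factor of $f$ is therefore homogeneous of degree zero or one in each $z_i$. So a factorization of $f$ splits the coordinates into sets over which $P$ factorizes, and conversely. By unique factorization, $\mathcal D(P)$ is well defined and

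$$f=\prod_{C\in\mathcal D(P)}f_C,$$

where $f_C$, the generating polynomial of the marginal on $C$, is irreducible. These polynomials are positive when all variables are positive.

For a set $U$ of at least two coordinates and $a\in B^U$, put $\partial_{U,a}=\prod_{i\in U}\partial/\partial z_{i,a_i}$ and

$$K_{U,a}=f^{|U|}\,\partial_{U,a}\ln f .$$

This is a polynomial in $z$ whose coefficients are homogeneous of degree $|U|$ in $P$. Its value at $z=(1,\dots,1)$ is Streitberg's interaction [15] of the marginal on $U$. We claim that $U$ lies in a block of $\mathcal D(P)$ if and only if some $K_{U,a}$ is not the zero polynomial.

If $U$ lies in no block, then $\partial_{U,a}$ annihilates every $\ln f_C$, so all the $K_{U,a}$ vanish.

Suppose now that $U$ lies in a block $C$ and that all the $K_{U,a}$ vanish. With $g=f_C$, we then have $\partial_{U,a}\ln g=0$ for every $a$. For $E\subseteq U$, let $g_E$ be obtained from $g$ by setting $z_i=(1,\dots,1)$ for $i\in E$. Fix a positive $z$, and for $i\in U$ replace $z_i$ by $(1-y_i)(1,\dots,1)+y_iz_i$. The mixed derivative of $\ln g$ in all the $y_i$ is zero. Integrating it over $[0,1]^U$ gives $\sum_{E}(-1)^{|E|}\ln g_E=0$. Hence, as polynomials,

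$$\prod_{|E|\text{ even}}g_E=\prod_{|E|\text{ odd}}g_E .$$

The irreducible polynomial $g=g_\emptyset$ must then divide some $g_E$ with $E\ne\emptyset$. This is impossible: for $i\in E$, the polynomial $g$ involves $z_i$, while $g_E$ is nonzero and does not. The claim follows.

Let $\Phi_U(P)$ be the sum of the squares of all coefficients of all the $K_{U,a}$. The product of $\Phi_U$ over the non-singleton blocks $U$ of $\sigma$ is the required polynomial. □

For the last proposition, fix two symbols $\mathbf 0,\mathbf 1\in A$ that differ only in the first coordinate. Write a row of Section 3.3 as the word

$$\mathbf 1x_1\,\mathbf 1x_2\cdots\mathbf 1x_d\;\mathbf 1\mathbf 0^{d+1}\;\mathbf 1x_{d+1}\cdots\mathbf 1x_{2d}\;\mathbf 1\mathbf 0^{d+2}.$$

The process starts from the past $\mathbf 0^M$, and is *idle* initially and after each word. When idle, it emits $\mathbf 0$ and stays idle with probability $1-1/M$. Otherwise it emits the first $\mathbf 1$ of the next word.

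**Proposition 6.2.** *For large $M$ and every environment, this process is a chain of order $M$ satisfying Theorem 3.2-i. A word and the waiting time before it have mean total length $2d^2+4d+4+M=(3+o(1))M$.*

*Proof.* A word has length $2d^2+4d+5\le2M$, and the mean waiting time is $M-1$. This gives the second assertion.

Runs of $\mathbf 0$ inside pieces have length at most $d$. So the process is idle exactly when its last $d+2$ symbols are all $\mathbf 0$. Otherwise, consider the most recent run of at least $d+1$ zeros that is followed by a $\mathbf 1$. It has length exactly $d+1$ if the process is in the second half of a word, and at least $d+2$ if it is in the first half. At most $d^2+2d+2$ symbols follow that run. Hence the last $d^2+3d+4\le M$ symbols determine the position in the word.

Those symbols also contain the current incomplete piece and the preceding $d$ pieces of the row, or all preceding pieces if there are fewer. They therefore determine the law of the next symbol. To each state that the process cannot reach, assign the point mass at $\mathbf 0$.

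Every transition law is now in the support of $\mu_e$, or is a point mass, the uniform law, or the idle law. The last three kinds comprise $|A|+2$ laws. All of them are product laws, since under the idle law only the first coordinate is random.

From any state, the chain enters a reachable state within $M$ steps, because $\mathbf 0^M$ is reachable. It becomes idle within $2M$ further steps. It then stays idle until time $4M$ with probability at least $(1-1/M)^{4M}\ge1/256$, in which case its state is $\mathbf 0^M$. Two copies of the chain can thus be coupled to agree after $4M$ steps with probability at least $1/256$. It follows that $\tau\le C_0M$ for an absolute constant $C_0$. □
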